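\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pf}{\mathcal{P}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{The Sample Complexity of Coherent Model Selection\\ in Coloured Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are needed to learn a coloured Gaussian graphical model. The requirement is the one customary for uncoloured graphs: with prescribed probability, the selected model must keep all the true constraints and drop those violated by more than $\delta$. This amounts to testing the models coherently, with control of the familywise error rate. For $p$ variables in $K$ dependent groups, well-conditioned concentration matrices of degree at most $d$, and $\delta\le 1/(8d)$, we find the minimal sample size up to a constant factor, uniformly in $p$, $K$, $d$, $\delta$ and the level. At a fixed level it is of order $\delta^{-2}\log p$ for paired data, as for uncoloured graphs, but of order $\delta^{-2}p^2d^2/\sqrt{\log p}$ for unrestricted colourings. The whole gap is due to coherence. For a fixed lattice of linear hypotheses on a normal mean, we compute the exact price of coherence at small levels and show that there is none if and only if the lattice is distributive. The main step is a sharp result on the classical problem of grouping $m$ normal means: the smallest range that can be guaranteed for the groups, without separating equal means, is of order $m/(\log m)^{1/4}$ standard errors.
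\end{abstract}

\section{Introduction}

In a Gaussian graphical model (GGM), the missing edges of an undirected graph prescribe zeros in the concentration matrix. The coloured GGMs of \citet{hl08}, and in particular their RCON models, also prescribe equalities between entries of that matrix. Equalities are natural when the same variables are measured on several dependent groups. For two groups, \citet{rn22,rn24} studied the RCON models for paired data (pdRCON), in which a parameter can be equated only to its twin. Here we ask how many observations it takes to select a model from such a family. Earlier work is discussed in Section~\ref{sec:related}.

Our starting point is a remark of \citet[Section~6]{rn24}. The coherence principle of \citet{g69} is usually applied by rejecting all the submodels of a rejected model. They noticed that this is not enough when the lattice of models fails to be distributive, because one may still accept two models and reject a third that follows from the two together. They used the remark to prune a greedy search. It also raises a statistical question. A procedure that reports one coloured graph is automatically coherent in this stronger sense, so any power lost to coherence is lost by every such procedure, whether greedy, penalized or Bayesian.

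We quantify this loss for a scale of families indexed by the number $K$ of groups. The scale contains the uncoloured GGMs ($K=1$), the pdRCON models ($K=2$) and all RCON models ($K=p$). Theorem~\ref{thm:main}, our main result, states that for graphs of degree at most $d$ the sample size needed to detect violations of size $\delta\le1/(8d)$ at familywise level $\alpha$ is of order
\[
 \frac{m^2}{\delta^2}\,
 \frac{\log^{3/2}\{pd/(m\alpha)\}}{\log^{1/2}(p/\alpha)},
 \qquad m=K\min(K,d).
\]
Thus the colours of a pdRCON model can be learned with logarithmically many observations. Unrestricted colourings need of the order of $p^2/\sqrt{\log p}$ observations already when $d=1$, although the individual constraints can all be tested with $O(\log p)$.

The proof rests on a result about a problem that goes back to \citet{t49}, namely the division of $m$ normal means into non-overlapping groups. We find the best possible resolution when equal means must not be separated. It is attained by cutting the real line at randomized minima of a kernel density estimate.

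Sections~\ref{sec:background} and~\ref{sec:grouped} set up the problem, and Section~\ref{sec:related} reviews the literature. Section~\ref{sec:price} treats normal means, first on a fixed lattice and then on the partition lattice. Section~\ref{sec:main} states the main theorem, Section~\ref{sec:procedure} gives a procedure that attains it, and Section~\ref{sec:conclusions} concludes. The proofs are collected in the Appendix.

\section{Background and Notation}\label{sec:background}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry. The upper $a$-quantile of $N(0,1)$ is $z_a$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Coloured Graphical Models}

Let $Y\sim N(0,\Sigma)$ be indexed by a set $V$ of size $p\ge2$, and let $\Theta=\Sigma^{-1}$. A \emph{position} is an unordered pair $e=\{i,j\}$ of elements of $V$, possibly with $i=j$, and we put $\theta_e=\theta_{ij}$. A coloured graph $\G$ is a graph on $V$ with a partition of its vertices and a partition of its edges into colour classes. Its RCON model consists of the positive definite $\Theta$ that vanish on the missing edges and are constant on each colour class. We identify a coloured graph with its model and denote model inclusion by $\preceq_s$.

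\subsection{Coherent Tests on a Lattice of Models}

Consider a parameter $\theta$ and a finite set of linear forms $\phi$, called \emph{constraints}. A \emph{model} is the set of parameters on which some of the constraints vanish, and it \emph{imposes} every constraint that vanishes on it. Under inclusion the models form a lattice whose meet is intersection. Its largest element is the saturated model.

\begin{definition}\label{def:coherent}
A multiple test of the models is \emph{coherent} if (a) it accepts the saturated model and every model that contains an accepted model, and (b) it accepts the meet of any two accepted models.
\end{definition}

Condition (a) is that of \citet{g69}, and (b) is the general form of the remark of \citet{rn24}. A coherent test accepts exactly the models that contain $\wh\G$, the meet of all the accepted models. Conversely, every selected model $\wh\G$ defines a coherent test in this way. The test rejects no true model if and only if $\wh\G$ imposes every true constraint. Coherent testing and model selection are therefore the same problem.

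\begin{definition}\label{def:resolution}
A possibly randomized selection procedure $\wh\G$ has \emph{level} $\alpha$ and \emph{resolution} $\delta$ on a parameter set $\T$ if, for all $\theta\in\T$,
\begin{enumerate}
\item[(i)] $\PP_\theta\{\wh\G\text{ imposes every }\phi\text{ with }\phi(\theta)=0\}\ge1-\alpha$;
\item[(ii)] $\PP_\theta\{\wh\G\text{ imposes }\phi\}\le1/2$ for each $\phi$ with $|\phi(\theta)|>\delta$.
\end{enumerate}
\end{definition}

No decision is demanded on a constraint with $0<|\phi(\theta)|\le\delta$. We take (ii) in this weak form so as to strengthen the lower bounds. The procedure of Section~\ref{sec:procedure} drops all the constraints in (ii) simultaneously.

\section{RCON Models for Grouped Data}\label{sec:grouped}

Suppose that $q$ variables are measured on each of $K$ dependent groups, so that $V=\{1,\dots,q\}\times\{1,\dots,K\}$ and $p=qK$. We call the sets $\{v\}\times\{1,\dots,K\}$ the \emph{rows} of $V$. Permutations of the groups act on the positions, and two positions in the same orbit are \emph{homologous}. The orbit of $\{(v,k),(v',k')\}$ is determined by $\{v,v'\}$ and by whether $k=k'$. Hence there are at most $2q^2$ orbits.

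\begin{definition}
The family $\Pf_K$ consists of the RCON models in which each colour class is contained in an orbit. Its constraints are the forms $\theta_e$, for $e$ off the diagonal, and $\theta_e-\theta_f$, for distinct homologous $e$ and $f$.
\end{definition}

The members of $\Pf_K$ are exactly the models generated by these constraints. The family $\Pf_1$ is that of uncoloured GGMs, $\Pf_2$ is that of pdRCON models, and $\Pf_p$ contains all RCON models.

\begin{example}[Frets' Heads]
The running example of \citet{rn24} has $q=2$ head measurements on $K=2$ brothers. Let $e$ join the two measurements of the first brother and $f$ those of the second. The constraints $\theta_e$, $\theta_f$ and $\theta_e-\theta_f$ generate five models, which form a diamond. If the three constraints are tested separately, exactly one may be rejected, and no coloured graph represents that outcome.
\end{example}

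For $B\ge2$ and $1\le d\le p-1$, let $\T(d,B)$ be the set of $\Theta$ with eigenvalues in $[1/B,B]$ whose graph has degree at most $d$. An orbit has at most $K^2$ positions, and all of them meet one fixed row of $V$. So, for $\Theta\in\T(d,B)$, each orbit carries at most
\[
 m=K\min(K,d)
\]
nonzero entries. Note that $pd/m\ge q$.

\section{Related Works}\label{sec:related}

For uncoloured graphs, Definition~\ref{def:resolution} is a standard requirement. \citet{dp07} control the probability of including any false edge. \citet{rwry11} give conditions under which the graphical lasso includes no false edge and all edges above a threshold of order $(\log p/n)^{1/2}$. Lower bounds for graph recovery are given by \citet{wwr10}.

Coloured graphs have been selected by lattice search \citep{ge11,rn22,rn24}, by penalized likelihood \citep{gm15,rr23} and by Bayesian methods \citep{lgm20,cgik26}. The closest finite-sample result we know is that of \citet{gknw25}, who give sufficient conditions for exact recovery of edge colours by fusion penalties. Besides irrepresentability, they require a stability threshold which keeps the true parameter away from other patterns. We assume no such separation. When an orbit has many distinct entries in a bounded range, some of them are necessarily close. We are not aware of an earlier lower bound that distinguishes coloured from uncoloured models.

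In multiple testing, the compatibility of simultaneous decisions was studied by \citet{l57}, and closure properties such as (b) by \citet{ie15}. \citet{rsw11} showed that consonance can be imposed without loss of power for the elementary hypotheses. Consonance asks only that a rejected model impose some rejected constraint, which is weaker than (b). \citet{tbc24} control false discoveries on general posets, including partitions.

Methods for dividing means into groups were proposed by \citet{t49}, \citet{sk74} and \citet{cs82}. Related problems are the verification of an observed ranking \citep{s25} and the search for the largest gap \citep{ktn19}. To our knowledge, the optimal resolution of a grouping under familywise error control has not been determined before.

Several of our tools are borrowed. The constant $\kappa$ below is an $\ell_1$ version of the circuit imbalance of linear programming \citep{env22}. Our random cuts have the form of the exponential mechanism of \citet{mt07}. The preliminary estimator combines the linear programs of \citet{cll11} with the bias correction of \citet{jg15}. The normal approximation uses interpolation with a Stein kernel \citep{np12}.

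\section{The Price of Coherence}\label{sec:price}

\subsection{A Fixed Lattice}

Let $X\sim N(\theta,I)$ with $\theta\in\RR^k$. Take as constraints the forms $\langle v_e,\theta\rangle$, where $v_1,\dots,v_M$ are unit vectors, no two parallel. Let $\kappa$ be the maximum of $\sum_{f\in F}|g_f|$ over all expansions $v_e=\sum_{f\in F}g_fv_f$ in which the vectors $v_f$, $f\in F$, are linearly independent.

\begin{theorem}\label{thm:lattice}
For $\alpha\le1/4$, the infimum $\rho^*$ of the resolutions of level $\alpha$ selection procedures on $\RR^k$ satisfies
\[
 \kappa\,(z_\alpha-z_{1/(3M)})\le\rho^*\le\kappa\,z_{\alpha/(2M)}.
\]
Moreover, $\kappa=1$ if the lattice of models is distributive, and $\kappa>1$ otherwise.
\end{theorem}
\begin{proof} Appendix~\ref{app:lattice}. \end{proof}

Without condition (b), the best resolution lies between $z_\alpha$ and $z_{\alpha/(2M)}$, by the Neyman--Pearson lemma and Bonferroni's inequality. As $\alpha\to0$, coherence therefore multiplies the resolution by exactly $\kappa$.

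\begin{example}[Frets' Heads continued]
Suppose that $\theta_e$ and $\theta_f$ have independent normal estimates with equal variances. The unit vectors are $v_1=(1,0)$, $v_2=(0,1)$ and $v_3=(1,-1)/\sqrt2$. The largest expansion is $v_1=v_2+\sqrt2\,v_3$, so $\kappa=1+\sqrt2$. At small levels the diamond costs a factor $\kappa^2\approx5.8$ in sample size.
\end{example}

\subsection{The Partition Lattice}

For the pairwise comparisons of $m$ means, $\kappa=m-1$. However, the lower bound of Theorem~\ref{thm:lattice} is vacuous when $\alpha$ is fixed and $m$ is large, and its upper bound is then not of the right order. For $m,L\ge1$ define
\[
 R(m,L)=\frac{m\,L^{3/4}}{(L+\log m)^{1/4}}.
\]

\begin{theorem}\label{thm:means}
There are absolute constants $c,C>0$ such that the following holds for $\alpha\le1/4$.
\begin{enumerate}
\item[(i)] From at most $m$ independent observations $X_i\sim N(\theta_i,1)$ one can construct a randomized partition of $\RR$ into intervals, called cells, of length at most $C\,R(m,\log(1/\alpha))$, such that for all $\theta$
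\[
 \PP_\theta\{X_i\text{ and }\theta_i\text{ lie in the same cell, for every }i\}\ge1-\alpha.
\]
\item[(ii)] Consider $N\ge1$ sets of $m\ge240$ means each, all in $[0,2\rho]$ with $\rho>0$, observed with independent $N(0,1)$ errors. Suppose that a procedure partitions each set in such a way that, for all values of the means, the probability of separating some two equal means of a set is at most $\alpha$, and any two means of a set that differ by more than $\rho$ are separated with probability at least $2/5$. Then $\rho\ge c\,R(m,\log(N/\alpha))$.
\end{enumerate}
\end{theorem}
\begin{proof} Appendices~\ref{app:upper} and~\ref{app:lower}. \end{proof}

On the event in (i), grouping the observations by cell separates no equal means and puts the groups in the correct order. With (ii), this shows that at a fixed level the optimal resolution is of order $m/(\log m)^{1/4}$.

The exponent has a simple heuristic explanation. If the means are spread evenly with spacing $\varepsilon$, the largest gap $h$ between observations satisfies $h^3/\varepsilon\approx\log m$. A cut in that gap separates equal means with probability about $e^{-\varepsilon h}$. Setting $\varepsilon h\approx L=\log(1/\alpha)$ gives $\varepsilon\approx L^{3/4}(\log m)^{-1/4}$. The proofs show that no other feature of the data is more useful than a gap, and that no uneven configuration of the means is substantially harder.

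\section{The Sample Complexity of Model Selection}\label{sec:main}

Let $n^*$ be the least number of independent observations of $Y$ for which some procedure with values in $\Pf_K$ has level $\alpha$ and resolution $\delta$ on $\T(d,B)$.

\begin{theorem}\label{thm:main}
Let $p=qK\ge2$, $1\le d\le p-1$, $B\ge2$, $0<\alpha\le1/4$ and $0<\delta\le1/(8d)$. Put $m=K\min(K,d)$ and $L=\log\{pd/(m\alpha)\}$. Then
\[
 c\,\frac{m^2L^{3/2}}{\delta^2\sqrt{\log(p/\alpha)}}
 \;\le\; n^*\;\le\;
 C\,\frac{m^2L^{3/2}}{\delta^2\sqrt{\log(p/\alpha)}},
\]
where $c$ is absolute and $C$ depends only on $B$. The upper bound is attained by a procedure which, with probability at least $1-\alpha$, imposes every true constraint and no constraint with $|\phi(\Theta)|>\delta$.
\end{theorem}
\begin{proof} Appendices~\ref{app:mainupper} and~\ref{app:mainlower}. \end{proof}

For a fixed level the theorem gives the following orders.
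\begin{center}
\begin{tabular}{ll}
\hline
Family & Order of $\delta^2n^*$\\
\hline
uncoloured GGMs & $\log p$\\
pdRCON models & $\log p$\\
$K$ groups, bounded degree & $K^2\log^{3/2}(2p/K)/\sqrt{\log p}$\\
all RCON models, degree $d$ & $p^2d^2/\sqrt{\log p}$\\
all RCON models, any degree & $p^4/\sqrt{\log p}$\\
\hline
\end{tabular}
\end{center}
The next result shows that the differences between these families are caused by condition (b) alone.

\begin{proposition}\label{prop:free}
In the setting of Theorem~\ref{thm:main}, for every $K$, a sample of size $C\delta^{-2}\log(p/\alpha)$ suffices for a multiple test that satisfies condition (a) of Definition~\ref{def:coherent} and, with probability at least $1-\alpha$, accepts all true models and rejects all models that impose a constraint with $|\phi(\Theta)|>\delta$. Here $C$ depends only on $B$.
\end{proposition}
\begin{proof} Appendix~\ref{app:mainupper}. \end{proof}

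\section{A Coherent Selection Procedure}\label{sec:procedure}

Split the sample into two halves of size $n$, with second moment matrices $S$ and $S'$. Put $t=C_1\{\log(p/\alpha)/n\}^{1/2}$, where $C_1$ depends only on $B$, and let $\bfe_j$ be the $j$th coordinate vector.

\begin{enumerate}
\item \emph{Screening.} For $j\in V$, let $\omega_j$ minimize $\|\omega\|_1$ subject to $\|S\omega-\bfe_j\|_\infty\le t$. Put
\[
 \theta^\circ_{ij}=\bfe_i^\top\omega_j+\bfe_j^\top\omega_i-\omega_i^\top S\omega_j .
\]
Let $F$ consist of the diagonal positions and those with $|\theta^\circ_e|>2t$. Let $\wt\Theta$ equal $\theta^\circ$ on $F$ and zero elsewhere.

\item \emph{Cells.} If $L\ge(\log m)/20$, put $x_e=\wt\theta_e$ for $e\in F$. For each orbit, take as cells the connected components of the union of the intervals $[x_e-4t,x_e+4t]$.

If $L<(\log m)/20$, write the positions as pairs $i\le j$ for some ordering of $V$. For a symmetric matrix $H$, define the $F\times F$ matrix $\Gamma(H)_{ij,kl}=H_{ik}H_{jl}+H_{il}H_{jk}$. Draw $\xi\sim N(0,9B^2I-\Gamma(\wt\Theta))$ and put
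\[
 x=(2\wt\Theta-\wt\Theta S'\wt\Theta)_F+\xi/\sqrt n .
\]
For each orbit, apply Theorem~\ref{thm:means}(i) at level $\alpha/(8q^2)$ to the values $\sqrt n\,x_e/(3B)$, and multiply the cells by $3B/\sqrt n$.

\item \emph{Colouring.} Delete each off-diagonal position $e$ such that $e\notin F$ or the cell of $x_e$ meets $[-4t,4t]$. Give two of the remaining positions the same colour if they are homologous and their values lie in the same cell.
\end{enumerate}
If a step is undefined, return the saturated model. The noise $\xi$ makes the errors of the $x_e$ nearly independent. For paired data $m\le4$, so the first case of Step~2 always applies. The procedure then consists of $p$ linear programs and thresholding, and it fits no RCON model.

\section{Conclusions}\label{sec:conclusions}

The restriction to twin colour classes was proposed on grounds of interpretation and computation. Theorem~\ref{thm:main} adds a statistical reason: it reduces the sample size for coherent selection from polynomial to logarithmic in $p$. Theorem~\ref{thm:lattice} shows that distributivity, which \citet{rn24} sought in order to explore the search space efficiently, also decides whether coherence costs power.

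The lower bound concerns the worst case, and it does not preclude good performance when the distinct entries of $\Theta$ are well separated. We have not optimized the constants, and the procedure uses $B$ and $d$. We have not determined the dependence on $B$, or the exact order when $\delta>1/(8d)$. It would also be useful to know how much can be gained by tolerating a few false splits.

\appendix
\section{Proofs}

We use the bound $\PP(|Z|>u)\le e^{-u^2/2}$ for $Z\sim N(0,1)$. The function $R$ is increasing in $L$. It satisfies $R(m,aL)\le aR(m,L)$ for $a\ge1$, and $R(m',L)\ge(m'/m)R(m,L)$ for $m'\le m$. Since $L+\log m\le mL$, we also have
\begin{equation}\label{eq:R}
 R(m,L)^2\ge L+\log m,\qquad R(m,L)^2\ge m^2(1+\log m)^{-1/2}.
\end{equation}
In Theorem~\ref{thm:main}, $L+\log m=\log(pd/\alpha)$ lies between $\log(p/\alpha)$ and $2\log(p/\alpha)$. That theorem thus says that $n^*$ is of order $R(m,L)^2/\delta^2$.

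\subsection{Proof of Theorem~\ref{thm:lattice}}\label{app:lattice}

Let $H_e=v_e^\perp$ and $z=z_{\alpha/(2M)}$. Select the intersection of the $H_f$ with $|\langle v_f,X\rangle|\le z$. This has level $\alpha$ by the union bound. If it imposes the constraint $e$, then $v_e$ is in the span of these $v_f$, so $|\langle v_e,X\rangle|\le\kappa z$. That event has probability at most $1/2$ when $|\langle v_e,\theta\rangle|>\kappa z$.

For the lower bound we may assume $s=z_\alpha-z_{1/(3M)}>0$. Take an expansion that attains $\kappa$, and choose $\theta$ with $\langle v_f,\theta\rangle=s\operatorname{sign}(g_f)$ for $f\in F$. Then $\theta$ is within distance $s$ of each $H_f$, $f\in F$. By the Neyman--Pearson lemma, a level $\alpha$ procedure fails to impose $f$ with probability at most $\PP(Z>z_\alpha-s)=1/(3M)$. With probability at least $2/3$ it imposes all of $F$, and hence $e$. Since $\langle v_e,\theta\rangle=\kappa s$, its resolution is at least $\kappa s$.

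If the $v_e$ are linearly independent, the lattice is Boolean and $\kappa=1$. Otherwise let $v_1,\dots,v_j$ be a minimal dependent set, so that $j\ge3$. Expanding $v_1$ in $v_2,\dots,v_j$ gives $\kappa>1$ by the strict triangle inequality. Also $H_1\vee(H_2\wedge\dots\wedge H_j)=H_1$, whereas $H_1\vee H_i=\RR^k$ for all $i\ge2$. So the lattice is not distributive. \qed

\subsection{Proof of Theorem~\ref{thm:means}(i)}\label{app:upper}

By adding simulated observations, we may assume that there are exactly $m$. Put $L=\log(1/\alpha)$ and $\gamma=C_*L$, where $C_*$ is a large absolute constant. The constants in the error bounds below do not depend on $C_*$.

Suppose first that $\log m<\gamma$, and let $z=\{2\log(m/\alpha)\}^{1/2}$. Take as cells the components of $\bigcup_i[X_i-z,X_i+z]$, and divide the rest of the line into short intervals. The components have length at most $2mz$, which is at most a constant times $R(m,L)$. With probability at least $1-\alpha$, all $|X_i-\theta_i|\le z$. This proves the claim in this case.

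Now suppose that $\log m\ge\gamma$, and define
\[
 u_0=\frac{\log m}{4},\qquad h=(24000\,\gamma u_0)^{1/4},\qquad
 s_0=\frac{100\gamma}{h}=\frac{h^3}{240u_0},\qquad \ell=\frac{4mh^3}{u_0}.
\]
For $C_*$ large, $\gamma$, $h$ and $m$ are large, and
\begin{equation}\label{eq:sizes}
 h^2\ge77\gamma,\qquad u_0\le h^4,\qquad \ell\ge2h\,m^{1/8}.
\end{equation}
Let $w(y)=h^2e^{-|y|/h}$. In each interval $I=[j\ell,(j+1)\ell)$, $j\in\mathbb Z$, draw one cut from the density on $I$ proportional to
\[
 f_X(x)=\exp\Big\{-\sum_{i=1}^m w(X_i-x)\Big\}.
\]
The cells between consecutive cuts have length at most $2\ell$, which is at most a constant times $R(m,L)$. Call $x$ \emph{wrong} if $(X_i-x)(\theta_i-x)\le0$ for some $i$. We must show that a wrong cut occurs with probability at most $\alpha$.

Define the even function $\psi(u)=-\log\E e^{-w(u+Z)}$, and write $\Delta_s\psi(u)=\psi(u+s)+\psi(u-s)-2\psi(u)$. Under $\PP_u$, let $Y$ have density $e^{\psi(u)-w(y)}$ with respect to $N(u,1)$.

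\begin{lemma}\label{lem:psi}
If $h$ exceeds an absolute constant, then
\begin{enumerate}
\item[(a)] $w(u)/4\le\psi(u)\le\E w(u+Z)\le2w(u)$; hence $\int\psi\le2h^3$, and $\psi(u)\le8e\,\psi(u+s)$ for $|s|\le h$;
\item[(b)] $\PP_u(uY\le0)\le2e^{-h|u|/8}$;
\item[(c)] $\Delta_s\psi(u)\le2(s/h)^2\psi(u)$ for $0\le s\le h$;
\item[(d)] $\Delta_s\psi(u)\le-hs/32$ for $16/h\le s\le h/48$ and $|u|\le s/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $u\ge0$.

(a) We have $e^{-|z|/h}\le w(u+z)/w(u)\le e^{|z|/h}$. With Jensen's inequality this gives the upper bounds. With $a=w(u)/h$, it also gives $w(u+Z)\ge w(u)-a|Z|$. Since $\E e^{a|Z|}\le e^{a+a^2/2}$ and $w\le h^2$, we get $\psi(u)\ge w(u)(1-1/h-1/2)\ge w(u)/4$.

(b) On $[0,h/4]$, the logarithm of the Lebesgue density of $Y$ has derivative $u-y+he^{-y/h}\ge u+h/2$. Translating by $h/8$ gives
\[
 \PP_u(0\le Y\le h/8)\le e^{-uh/8-h^2/16}.
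\]
The density at $-y$ is $e^{-2uy}$ times the density at $y$. Therefore $\PP_u(Y\le0)\le e^{-uh/8}+e^{-uh/4}$. We also obtain $\PP_u(|Y|\le h/8)\le2e^{-h^2/16}$.

(c) Jensen's inequality gives $\psi(u\pm s)-\psi(u)\le\E_u\{w(Y\pm s)-w(Y)\}$. Next, $\Delta_sw\le2\{\cosh(s/h)-1\}w\le2(s/h)^2w$. Finally $\E_uw(Y)\le\psi(u)$, because the difference is the Kullback--Leibler divergence of the law of $Y$ from $N(u,1)$.

(d) Given $|Y|$, the sign of $Y$ has mean $\tanh(u|Y|)$. Differentiating $\psi$ through $w$, and then through the normal density, yields
\[
 \psi'(u)=-h^{-1}\E_u\{w(Y)\tanh(u|Y|)\}=u-\E_u\{|Y|\tanh(u|Y|)\}.
\]
By the first expression, $\psi$ decreases on $[0,\infty)$. By the second, for $8/h\le u\le h/32$,
\[
 \psi'(u)\le h/32-(h/8)\tanh(1)(1-2e^{-h^2/16})\le-h/16.
\]
If $u\le s/2$, then $\psi(u-s)\le\psi(u)$ and $[u+s/2,u+s]\subseteq[8/h,h/32]$. Hence $\psi(u+s)\le\psi(u)-hs/32$.
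\end{proof}

Put
\[
 U(x)=\sum_i\psi(\theta_i-x),\qquad \lambda(x)=\E f_X(x)=e^{-U(x)},\qquad
 \beta(x)=\E\big[f_X(x)\mathbf 1\{x\text{ is wrong}\}\big].
\]
By independence and Lemma~\ref{lem:psi}(b),
\begin{equation}\label{eq:beta}
 \beta(x)\le\lambda(x)\min\Big\{1,\;2\sum_ie^{-h|\theta_i-x|/8}\Big\}.
\end{equation}
The next lemma is the main step. Either $x$ is far enough from the means to be safe, or a nearby point has much greater weight.

\begin{lemma}\label{lem:shift}
If $U(x)\le u_0$, then
\[
 \beta(x)\le\frac{Ce^{-\gamma/40}}{u_0}\sum_{j\in\mathbb Z:\,|j|s_0\le h}2^{-|j|}\,(U\lambda)(x+js_0).
\]
\end{lemma}

\begin{proof}
Let $r_1\le\dots\le r_m$ be the ordered distances $|\theta_i-x|$. Let $J=\lfloor u_0/U(x)\rfloor\ge1$, so that $1/J\le2U(x)/u_0$.

Suppose first that $r_k\le\min(kJs_0/2,\,h/96)$ for some $k$. Put $j=kJ$ and $s=js_0$. By Lemma~\ref{lem:psi}(a), each of the $k$ nearest means contributes at least $h^2/5$ to $U(x)$. Thus $k\le5U(x)/h^2$, and
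\[
 16/h\le s\le5u_0s_0/h^2=h/48,\qquad sU(x)\le ks_0u_0=kh^3/240 .
\]
Apply part (d) of that lemma to these $k$ means and part (c) to the others. This gives
\[
 \Delta_sU(x)\le-\frac{khs}{32}+\frac{2s^2U(x)}{h^2}\le-\frac{khs}{32}+\frac{khs}{120}\le-\frac{hs}{50}=-2\gamma j.
\]
Hence $\beta(x)\le\lambda(x)\le e^{-\gamma j}\{\lambda(x+s)+\lambda(x-s)\}/2$. As $\gamma\ge4$ and $j\ge J$,
\[
 e^{-\gamma j}\le e^{-\gamma/2}2^{-j}/j\le2e^{-\gamma/2}2^{-j}U(x)/u_0 .
\]
The claim follows because $U(x)\le8e\,U(x\pm s)$.

Otherwise every $k$ satisfies $r_k>kJs_0/2$ or $r_k>h/96$. The terms of the first kind contribute to the sum in \eqref{eq:beta} at most
\[
 \sum_{k\ge1}e^{-\gamma kJ}\le2e^{-\gamma/2}/J\le4e^{-\gamma/2}U(x)/u_0.
\]
For $r>h/96$ we have $e^{-hr/8}\le e^{-h^2/1536}e^{-r/h}\le4h^{-2}e^{-h^2/1536}\psi(r)$. By \eqref{eq:sizes}, the terms of the second kind therefore contribute at most
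\[
 4h^2e^{-h^2/1536}U(x)/u_0\le Ce^{-h^2/3072}U(x)/u_0\le Ce^{-\gamma/40}U(x)/u_0.
\]
So the claim holds with the term $j=0$ alone.
\end{proof}

For a grid interval $I$, put $\bar U_I=\ell^{-1}\int_IU$ and $\Lambda_I=\int_I\lambda$. Lemma~\ref{lem:psi}(a) and Jensen's inequality give
\begin{equation}\label{eq:avg}
 \sum_I\bar U_I\le\frac{2mh^3}{\ell}=\frac{u_0}{2},\qquad
 \Lambda_I\ge\ell e^{-\bar U_I}\ge\ell m^{-1/8}.
\end{equation}
Since $U$ and $e^{-U}$ are oppositely ordered, $\int_IU\lambda\le\bar U_I\Lambda_I$. Let $I^+$ be $I$ extended by $h$ on both sides. Using $U\lambda\le\min(1,U)$ and Lemma~\ref{lem:psi}(a), we find
\[
 \int_{I^+\setminus I}U\lambda\le\min(2h,\;8e\,\ell\bar U_I)\le8e^2\,\bar U_I\Lambda_I .
\]
For the last inequality, use $\ell\le e\Lambda_I$ if $\bar U_I\le1$, and $2h\le\Lambda_I$ if $\bar U_I>1$. By Lemma~\ref{lem:shift}, the integral of $\beta$ over $I\cap\{U\le u_0\}$ is now at most $Ce^{-\gamma/40}\bar U_I\Lambda_I/u_0$. The set $I\cap\{U>u_0\}$ has measure at most $\ell\bar U_I/u_0$, and $\beta\le m^{-1/4}$ on it. With \eqref{eq:avg} we obtain
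\begin{equation}\label{eq:intbeta}
 \sum_I\Lambda_I^{-1}\int_I\beta\le Ce^{-\gamma/40}+m^{-1/8}.
\end{equation}

It remains to control the normalizing constants $T_I=\int_If_X$, whose means are the $\Lambda_I$. We have $|\partial T_I/\partial X_i|\le h^{-1}\int_Iw(X_i-x)\,dx\le2h^2$. The Gaussian Poincar\'e inequality and Lemma~\ref{lem:psi}(a) give
\[
 \operatorname{Var}T_I\le\sum_i\E\Big(\frac{\partial T_I}{\partial X_i}\Big)^2
 \le2h\int_I\sum_i\E w(X_i-x)\,dx\le16h\ell\bar U_I .
\]
By Chebyshev's inequality and \eqref{eq:avg},
\[
 \sum_I\PP(T_I<\Lambda_I/2)\le32u_0hm^{1/4}/\ell=8u_0^2h^{-2}m^{-3/4}\le m^{-1/8}.
\]
The cut in $I$ is wrong with probability at most $\PP(T_I<\Lambda_I/2)+2\Lambda_I^{-1}\int_I\beta$. By \eqref{eq:intbeta} and $\log m\ge\gamma$, the sum of these probabilities is at most $Ce^{-\gamma/40}=Ce^{-C_*L/40}$. This is at most $\alpha$ for $C_*$ large. \qed

\subsection{Proof of Theorem~\ref{thm:means}(ii)}\label{app:lower}

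A \emph{labelling} is a map $\sigma:\{1,\dots,3r\}\to\{1,\dots,r\}$ that takes each value three times. We call its fibres \emph{triples}. If $\sigma$ is uniform and $X_i\sim N(\varepsilon(\sigma_i-1),1)$, then the posterior probability of $\sigma$ given $X=x$ is proportional to $\exp(\varepsilon\sum_ix_i\sigma_i)$.

\begin{lemma}\label{lem:posterior}
Suppose that the $x_i$ are distinct and that consecutive order statistics differ by at most $h$. Then, for every nonempty proper subset $S$ of $\{1,\dots,3r\}$, the posterior probability that $S$ is not a union of triples is at least $e^{-\varepsilon h}/5$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of labellings for which $S$ is a union of triples. We may assume that it is nonempty. For $\sigma\in\mathcal U$ let
\[
 D(\sigma)=\min_{i\in S,\,j\notin S}(x_i-x_j)(\sigma_i-\sigma_j),
\]
and exchange the labels of a minimizing pair. This multiplies the probability by $e^{-\varepsilon D}$. The new labelling has exactly two triples that meet both $S$ and $S^c$, and the exchanged points are their minority members. The map is therefore injective, and $\PP(\mathcal U^c)\ge\E(e^{-\varepsilon D}\mathbf 1_{\mathcal U})$. It suffices to prove
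\begin{equation}\label{eq:D}
 \E(e^{-\varepsilon D}\mid\mathcal U)\ge e^{-\varepsilon h}/4.
\end{equation}

For $\sigma\in\mathcal U$, let $k$ be the least label such that triples $k$ and $k+1$ lie on different sides of the partition $\{S,S^c\}$. Let $A$ be the union of triples $1,\dots,k$, and let $A'$ be the side that contains triple $k+1$. Condition on the set $A$, which determines $k$ and $A'$, and on the labels outside $A\cup A'$. The labellings of $A$ and $A'$ are then independent. Each has the same exponential form on its own set of labels, and the least label of $A'$ is $k+1$. Put $a=\max_{i\in A}x_i$ and $b=\min_{i\in A'}x_i$.

If $b-a>h$, some $x_i$ lies in $(a,b)$. Then $i\notin A\cup A'$, so $i$ is on the side of $A$ and $\sigma_i>k+1$. Any $j$ in triple $k+1$ has $x_j>x_i$. Thus $D<0$, and the conditional expectation exceeds $1$.

If $b-a\le h$, let $a'$ be the largest value in triple $k$ and $b'$ the smallest in triple $k+1$. Then
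\[
 D\le b'-a'\le h+(a-a')+(b'-b).
\]
Fix $u>0$. For $s\ge1$, let $\mathcal B_s$ be the event that $a-a'>u$ and the point with value $a$ has label $k-s$. Exchanging that point with any of the three members of triple $k$ multiplies the probability by at least $e^{\varepsilon su}$ and gives a labelling with $a'=a$. For given $s$, each such labelling arises in at most three ways. Hence $\PP(\mathcal B_s)\le e^{-\varepsilon su}\,\PP(a'=a)$, conditionally. Summing over $s$, we see that $\pi=\PP(a-a'>u)$ satisfies $\pi\le(1-\pi)/(e^{\varepsilon u}-1)$, that is, $\pi\le e^{-\varepsilon u}$. Consequently $\E e^{-\varepsilon(a-a')}\ge1/2$. The same argument on $A'$, with the order reversed and some values of $s$ possibly absent, gives $\E e^{-\varepsilon(b'-b)}\ge1/2$. Independence yields \eqref{eq:D}.
\end{proof}

Put $L=\log(N/\alpha)$, $r=\lfloor m/120\rfloor\ge2$, $\varepsilon=2\rho/(r-1)$ and $h=L/\varepsilon$. Since $r-1\ge m/360$, it suffices to derive a contradiction from
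\[
 \varepsilon\le c_0L^{3/4}(L+\log r)^{-1/4},
\]
where $c_0$ is a small absolute constant. This inequality implies
\begin{equation}\label{eq:h}
 h\ge c_0^{-1},\qquad h/\varepsilon\ge c_0^{-2},\qquad h^3/\varepsilon\ge c_0^{-4}(L+\log r).
\end{equation}
In each of the $N$ sets choose $40$ disjoint blocks of size $3r$. Give the blocks independent uniform labellings and means $\varepsilon(\sigma_i-1)\in[0,2\rho]$. Set the remaining means to zero.

Call a block \emph{dense} if its consecutive order statistics differ by at most $h$. The probability that some observation of a block is farther than $h/4$ from $[0,2\rho]$ is at most
\[
 6\sum_{j\ge0}e^{-(h/4+j\varepsilon)^2/2}\le\frac{6e^{-h^2/32}}{1-e^{-L/4}}\le30e^{-h^2/32}.
\]
If no observation is so far, a gap longer than $h$ contains an interval $[j\varepsilon-h/8,\,j\varepsilon+h/8]\subseteq[0,2\rho]$ with $j$ an integer. At least $h/(16\varepsilon)$ means lie within $h/16$ of $j\varepsilon$, and each of their errors must then exceed $h/16$ in absolute value. The probability of this, for some $j$, is at most $r\exp\{-h^3/(8192\varepsilon)\}$. By \eqref{eq:h}, for $c_0$ small each block is dense with probability at least $19/20$.

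Each block contains the means $0$ and $2\rho$, so the procedure splits it with probability at least $2/5$. The number $T$ of blocks that are both dense and split thus satisfies $\E T\ge0.35\cdot40N$. Condition on the data and on the randomization of the procedure. The labellings remain independent. By Lemma~\ref{lem:posterior}, in each of these $T$ blocks two equal means are separated with probability at least $\eta=e^{-L}/5=\alpha/(5N)$. By concavity in $T$, the probability of an error is at least
\[
 \E\{1-(1-\eta)^T\}\ge\frac{\E T}{40N}\{1-(1-\eta)^{40N}\}\ge0.35\,(1-e^{-8\alpha}).
\]
The last expression is concave in $\alpha$, vanishes at $0$ and exceeds $0.3$ at $\alpha=1/4$. It therefore exceeds $\alpha$, which is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:free} and of the Upper Bound in Theorem~\ref{thm:main}}\label{app:mainupper}

Here constants depend only on $B$, and $C_0$ is large compared with the others.

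\paragraph{Screening.}
Assume $n\ge C_0\delta^{-2}\log(p/\alpha)$. Then $t\le\delta/16$ and, since $\delta\le1/(8d)$, we can make $dt$ as small as we wish. The entries of $S$, $S\Theta$ and $\Theta S\Theta$ are averages of products of two centred normal variables with variances at most $B$. By Bernstein's inequality, for a suitable $C_1$, the event
\[
 \mathcal E=\big\{\max(\|S-\Sigma\|_\infty,\ \|S\Theta-I\|_\infty,\ \|\Theta S\Theta-\Theta\|_\infty)\le t\big\}
\]
has probability at least $1-\alpha/4$. We work on $\mathcal E$.

The vector $\Theta\bfe_j$ is feasible in Step~1 and has at most $d+1$ nonzero entries. Hence $u_j=\omega_j-\Theta\bfe_j$ satisfies $\|Su_j\|_\infty\le2t$ and $\|u_j\|_1\le2(d+1)^{1/2}\|u_j\|_2$. It follows that
\[
 \|u_j\|_1^2\le4(d+1)B\,u_j^\top\Sigma u_j\le4(d+1)B\,(2t\|u_j\|_1+t\|u_j\|_1^2),
\]
so $\|u_j\|_1\le16B(d+1)t\le1/4$. The identity
\[
 \theta^\circ_{ij}-\theta_{ij}=(\Theta-\Theta S\Theta)_{ij}-u_i^\top(S\Theta-I)\bfe_j-u_j^\top(S\Theta-I)\bfe_i-u_i^\top Su_j
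\]
gives $|\theta^\circ_{ij}-\theta_{ij}|\le2t$. Thus $\theta_e\ne0$ on $F$, $|\theta_e|\le4t$ off $F$, and
\begin{equation}\label{eq:screen}
 \|\wt\Theta-\Theta\|_\infty\le4t\le\delta/4,\qquad\|\wt\Theta-\Theta\|\le8dt .
\end{equation}
In particular, each orbit has at most $m$ positions in $F$, and $\wt\Theta$ is positive definite with $\|\wt\Theta\|\le2B$.

To obtain Proposition~\ref{prop:free}, reject a model when it imposes a constraint with $|\phi(\wt\Theta)|>\delta/2$. This test satisfies (a), and on $\mathcal E$ it has the stated properties by \eqref{eq:screen}.

\paragraph{Colouring.}
From now on assume $n\ge C_0R(m,L)^2/\delta^2$. By \eqref{eq:R} this implies the previous assumption. It suffices to show that, with probability at least $1-\alpha$, the event $\mathcal E$ holds and
\begin{equation}\label{eq:cells}
 \text{for all }e\in F,\ x_e\text{ and }\theta_e\text{ lie in a common cell of length at most }\delta/4.
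\end{equation}
Indeed, a deleted position then has $|\theta_e|\le4t+\delta/4\le\delta/2$, and positions of one colour differ by at most $\delta/4$. So every imposed constraint has $|\phi(\Theta)|\le\delta$. Conversely, a position with $\theta_e=0$ is outside $F$ and is deleted. Let $e$ and $f$ be homologous with $\theta_e=\theta_f$. If both are in $F$, they have the same cell. If $e\notin F$, then $|\theta_f|\le4t$ and both are deleted. So every true constraint is imposed.

If $L\ge(\log m)/20$, then $R(m,L)^2\ge c\,m^2\log(p/\alpha)$. The cells have length at most $8mt\le\delta/4$, and \eqref{eq:cells} holds on $\mathcal E$.

\paragraph{Normal approximation.}
Suppose that $L<(\log m)/20$, and condition on a first half of the sample for which $\mathcal E$ holds. We claim that the total variation distance $\nu$ between the law of $\sqrt n(x-\Theta_F)$ and $N(0,9B^2I)$ satisfies
\begin{equation}\label{eq:tv}
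 \nu\le Cd^2(p/n)^{1/2}\log(p/\alpha).
\end{equation}

The matrix $\Gamma(H)$ is a sum of two submatrices of $H\otimes H$. Hence
\[
 \|\Gamma(H)\|\le2\|H\|^2,\qquad\|\Gamma(H)-\Gamma(H')\|\le2(\|H\|+\|H'\|)\|H-H'\|.
\]
For positive definite $H$, it is the covariance matrix of the products $W_iW_j$, where $W\sim N(0,H)$. Thus $\wt\Gamma=\Gamma(\wt\Theta)$ is positive semidefinite, and the covariance matrix of $\xi$ has eigenvalues at least $B^2\ge1$.

Put $\Omega=\wt\Theta\Sigma\wt\Theta$, $\wh\Omega=\wt\Theta S'\wt\Theta$ and $Q=\sqrt n(\wh\Omega-\Omega)_F$. Then
\[
 \sqrt n(x-\Theta_F)=\xi-Q-\sqrt n\,\{(\wt\Theta-\Theta)\Sigma(\wt\Theta-\Theta)\}_F .
\]
By \eqref{eq:screen}, the last term has Euclidean norm at most $(np)^{1/2}B(8dt)^2$. A shift of that size changes $N(0,9B^2I)$ in total variation by at most the right side of \eqref{eq:tv}. As $\xi$ is symmetric, it remains to treat $Q+\xi$.

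The matrix $\wh\Omega$ is the second moment matrix of $n$ independent $N(0,\Omega)$ vectors. Gaussian integration by parts gives, for smooth $\varphi$ with bounded gradient,
\[
 \E\{Q_{ij}\varphi(Q)\}=\sum_{kl\in F}\E\{\tau_{ij,kl}\,\partial_{kl}\varphi(Q)\},\qquad
 \tau_{ij,kl}=\Omega_{ik}\wh\Omega_{jl}+\Omega_{il}\wh\Omega_{jk}.
\]
Each vertex belongs to at most $d+1$ positions of $F$, and each entry of $\wh\Omega$ has variance at most $C/n$. Also $\Omega-\wt\Theta=\wt\Theta\Sigma(\wt\Theta-\Theta)$. Therefore
\begin{equation}\label{eq:stein}
 \E\|\tau-\Gamma(\Omega)\|_F^2\le\frac{Cd^2\|\Omega\|_F^2}{n}\le\frac{Cd^2p}{n},\qquad
 \|\Gamma(\Omega)-\wt\Gamma\|_F\le C(pd)^{1/2}\,dt .
\end{equation}
For a measurable $f$ with values in $[0,1]$, put $g(y)=\E f(y+\xi)$. Since $\xi$ has a standard normal component, $g(y)=\E f_1(y+Z)$ with $Z\sim N(0,I)$ and $0\le f_1\le1$. Thus, for symmetric $H$,
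\[
 \langle H,\nabla^2g(y)\rangle=\E\{f_1(y+Z)(Z^\top HZ-\operatorname{tr}H)\}\le\sqrt2\,\|H\|_F ,
\]
that is, $\|\nabla^2g\|_F\le\sqrt2$. Let $G\sim N(0,\wt\Gamma)$ be independent of everything else, and put $Q_s=\sqrt s\,Q+\sqrt{1-s}\,G$. Integration by parts in $Q$ and $G$ gives
\[
 |\E g(Q)-\E g(G)|=\frac12\Big|\int_0^1\E\langle\tau-\wt\Gamma,\nabla^2g(Q_s)\rangle\,ds\Big|\le\E\|\tau-\wt\Gamma\|_F .
\]
Since $G+\xi\sim N(0,9B^2I)$, this and \eqref{eq:stein} prove \eqref{eq:tv}.

In the present case $pd/\alpha<m^{21/20}$ and $1/\alpha<m^{1/20}$. Hence $d\sqrt p/\alpha\le(pd/\alpha)^{3/4}\alpha^{-1/4}\le m^{4/5}$. By \eqref{eq:R}, $n\ge C_0d^2m^2(1+\log m)^{-1/2}$. So \eqref{eq:tv} yields
\[
 \nu/\alpha\le CC_0^{-1/2}m^{-1/5}(1+\log m)^{5/4}\le1/4 .
\]
By Theorem~\ref{thm:means}(i) and a union bound over the orbits, the conditional probability that some $x_e$ and $\theta_e$ lie in different cells is at most $\nu+\alpha/4$. Finally, $L\ge\log(q/\alpha)$ gives $\log(8q^2/\alpha)\le4L$. The cells therefore have length at most $CR(m,4L)/\sqrt n\le\delta/4$. This proves \eqref{eq:cells}, with total failure probability at most $3\alpha/4$. \qed

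\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:mainlower}

Let $\wh\G$ have level $\alpha$ and resolution $\delta$ with $n$ observations. All constants are now absolute.

\paragraph{A first bound.}
For an off-diagonal position $e$, let $\Theta^{(e)}\in\T(d,B)$ be the identity matrix with $2\delta$ placed at $e$. The Kullback--Leibler divergence $\mathrm{KL}$ of the sample under $\Theta^{(e)}$ from the sample under $I$ is the same for all $e$, and is at most $Cn\delta^2$. Under $\Theta^{(e)}$, the edge set of $\wh\G$ equals $\{e\}$ with probability at least $1/2-\alpha\ge1/4$. Under $I$, these events are disjoint and have total probability at most $\alpha$. Data processing, applied to the least likely of them, gives
\[
 \mathrm{KL}\ge\tfrac14\log\{p(p-1)/(2\alpha)\}-\log2.
\]
Also, $e$ is an edge of $\wh\G$ with probability at least $1/2$ under $\Theta^{(e)}$ and at most $1/4$ under $I$. So $\mathrm{KL}\ge1/8$ by Pinsker's inequality. Together these give
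\begin{equation}\label{eq:first}
 n\ge c\,\delta^{-2}\log(p/\alpha)\ge c\,d^2\log(p/\alpha).
\end{equation}
This proves the theorem for $m\le2880$. Assume $m>2880$, so that $K\ge2$.

\paragraph{The graphs.}
We construct vertex-disjoint complete bipartite graphs on $V$, with sides of size $a$ and $2a-1\le d$, that together contain $N\ge\max\{1,pd/(16m)\}$ disjoint sets of $m'=\lceil m/12\rceil$ homologous edges.

If $d<2K$, let $d'=\min(K,d)$ and $a=\max(1,\lfloor d'/2\rfloor)\ge d'/3$. Place $\lfloor K/(2a)\rfloor\ge K/(4a)$ bipartite graphs in each row. The edges within a row are homologous, and there are at least $Ka/4\ge m/12$ of them. Take $N=q\ge pd/(2m)$.

If $d\ge2K$, then $m=K^2$. Let $b=\lfloor d/(2K)\rfloor$ and $a=bK$, and note that $2b<q$. Form $\lfloor q/(2b)\rfloor$ bipartite graphs with $b$ whole rows on each side. Any two rows on opposite sides are joined by $K(K-1)\ge m/2$ homologous edges. So we can take $N\ge qb/4\ge pd/(16m)$.

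For each bipartite graph, with sides $P$ and $P'$, let $A$ be an $a\times a$ matrix with entries in $[0,2\delta]$ on the chosen edges and zero elsewhere. Let $Y_{P'}\sim N(0,I)$ and $Y_P\mid Y_{P'}\sim N(-AY_{P'},I)$. The concentration matrix of $(Y_P,Y_{P'})$ is
\[
 \begin{pmatrix}I&A\\0&I\end{pmatrix}^{\!\top}\begin{pmatrix}I&A\\0&I\end{pmatrix}
 =\begin{pmatrix}I&A\\A^\top&I+A^\top A\end{pmatrix}.
\]
Its degree is at most $2a-1$. As $\|A\|\le2\delta a\le1/4$, its eigenvalues lie in $[9/16,25/16]$. Make the bipartite graphs independent, and the remaining variables independent standard normal. Then $\Theta\in\T(d,B)$.

\paragraph{Reduction to normal means.}
An $n\times a$ matrix $D$ of independent standard normal entries satisfies $\PP(\|D\|>\sqrt n+\sqrt a+u)\le e^{-u^2/2}$ \citep{ds01}. Draw one such matrix for each bipartite graph. By \eqref{eq:first}, there is an absolute constant $C_2$ such that all of them satisfy $\|D\|^2\le C_2n$ with probability at least $9/10$.

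Suppose that for each bipartite graph we observe only $X=A+(C_2n)^{-1/2}Z$, where $Z$ has independent standard normal entries. The entries outside the chosen edges have known means and can be simulated. If some $\|D\|^2>C_2n$, we separate nothing. Otherwise we use $D$ as the data matrix of $Y_{P'}$ and $-DX^\top+E$ as that of $Y_P$, where $E$ has independent $N(0,I_n-DD^\top/(C_2n))$ columns. Given $D$, the matrix $-D(X-A)^\top+E$ has independent standard normal entries. After simulating the remaining variables, we thus have a sample with exactly the conditional law prescribed by $\Theta$. Apply $\wh\G$ to it, and separate two edges $e,f$ of a chosen set unless $\wh\G$ imposes $\theta_e-\theta_f$.

This procedure separates equal entries with probability at most $\alpha$. It separates two entries that differ by more than $\delta$ with probability at least $1/2-1/10=2/5$. Theorem~\ref{thm:means}(ii), with $\rho=\delta(C_2n)^{1/2}$, gives
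\[
 \delta(C_2n)^{1/2}\ge c\,R(m',\log(N/\alpha)).
\]
Now $m/12\le m'\le m$ and $L\le\log(N/\alpha)+\log16\le3\log(N/\alpha)$. Hence $n\ge c\,R(m,L)^2/\delta^2$. \qed

\end{document}
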